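# Approximation of Cycle Polytopes in Minor-Closed Classes of Binary Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $t$ and $\varepsilon>0$. We show that the cycle polytope of a binary matroid without an $M(K_t)^*$ minor is approximated, within $\varepsilon$ in every coordinate, by an explicit linear program of polynomial size. For the same matroids we give a randomized algorithm, with polynomial expected running time, that finds a cycle whose weight is within $\varepsilon\sum_e|c_e|$ of the maximum. For nonnegative weights this is an approximation scheme. It follows that a minor-closed class of binary matroids has such linear programs for every $\varepsilon$ if and only if it omits some cographic matroid. If $\mathcal P\ne\mathcal{NP}$, the same condition characterizes the classes in which the optimum value for nonnegative weights can be approximated arbitrarily well in polynomial time.

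## 1. INTRODUCTION

A **cycle** of a binary matroid $M$ is a union of pairwise disjoint circuits. Write $E$ for the ground set and $m=|E|$. The **cycle polytope** $P(M)\subseteq\mathbb R^E$ is the convex hull of the incidence vectors of cycles. Given $c\in\mathbb R^E$, the **cycle problem** asks for

$$\operatorname{opt}(M,c)=\max\{c(C)\mid C\text{ a cycle of }M\}=\max\{c^Tx\mid x\in P(M)\}.\tag{1.1}$$

For graphic $M$ this is the $T$-join problem, solved by Edmonds and Johnson [9]. For cographic $M$ it is the max-cut problem. In general it is maximum-likelihood decoding of a binary linear code; see Kashyap [16].

Two questions have guided the study of (1.1): for which matroids does a manageable linear program describe $P(M)$, and for which can one optimize efficiently? Barahona and Grötschel [3], building on Seymour [21], showed that the trivial and odd cocircuit inequalities describe $P(M)$ exactly when $M$ has none of the minors $F_7^*$, $R_{10}$, $M(K_5)^*$. Grötschel and Truemper [12] reproved this by decomposition. They also solved (1.1) in polynomial time when $M(K_5)^*$ and one of $F_7,F_7^*$ are excluded.

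Exact results soon meet obstacles. The problem is $\mathcal{NP}$-hard for cographic matroids without an $M(K_6)^*$ minor [2]. Even for graphic matroids, Rothvoss's bound for the matching polytope [20] rules out exact linear programs of polynomial size.

We answer the approximate forms of both questions for all minor-closed classes. Put $\|c\|=\sum_e|c_e|$. A convex set $R\supseteq P(M)$ **$\varepsilon$-approximates** $P(M)$ if $R\subseteq P(M)+[-\varepsilon,\varepsilon]^E$. By the separation theorem, this is equivalent to

$$c^Tx\le\operatorname{opt}(M,c)+\varepsilon\|c\|\qquad\text{for all }x\in R\text{ and all }c\in\mathbb R^E.\tag{1.2}$$

Our relaxation is of Sherali–Adams type [22]. For every $F\subseteq E$ with $|F|\le k$, take a probability distribution $\mu_F$ on $\{C\cap F\mid C\text{ a cycle}\}$. Require $\mu_{F'}$ to be the marginal of $\mu_F$ whenever $F'\subseteq F$. Let $L_k(M)$ be the set of vectors $x$ with $x_e=\mu_{\{e\}}(\{e\})$ that arise in this way. Then $P(M)\subseteq L_k(M)$, and the defining linear program can be written down in time $(2m)^{O(k)}$.

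**(1.3) THEOREM.** *For every integer $t$ and every $\varepsilon>0$ there are numbers $k$ and $f$ such that the following hold for all binary matroids $M$ without an $M(K_t)^*$ minor.*

(a) *$L_k(M)$ $\varepsilon$-approximates $P(M)$.*

(b) *A randomized algorithm, given $M$ and a rational vector $c$, always returns a cycle $C$ with $c(C)\ge\operatorname{opt}(M,c)-\varepsilon\|c\|$. Its expected running time is at most $f$ times a fixed polynomial in the input length.*

Suppose that $c\ge0$. Coloops lie in no cycle, so we may give them weight zero. A uniformly random cycle then shows that $\operatorname{opt}(M,c)\ge\|c\|/2$. The relative errors in Theorem (1.3) are therefore at most $2\varepsilon$. The excluded minor cannot be dispensed with.

**(1.4) THEOREM.** *For a minor-closed class $\mathcal M$ of binary matroids, the following are equivalent.*

(i) *Some cographic matroid does not belong to $\mathcal M$.*

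(ii) *For every $\varepsilon>0$ there is a $k$ such that $L_k(M)$ $\varepsilon$-approximates $P(M)$ for all $M\in\mathcal M$.*

(iii) *For every $\varepsilon>0$, the polytopes $P(M)$, $M\in\mathcal M$, are $\varepsilon$-approximated by projections of polyhedra with polynomially many inequalities.*

*These conditions imply the next one, and are equivalent to it if $\mathcal P\ne\mathcal{NP}$.*

(iv) *For every $\varepsilon>0$, a deterministic polynomial time algorithm computes $\operatorname{opt}(M,c)$ within a factor $1+\varepsilon$ for all $M\in\mathcal M$ and all rational $c\ge0$.*

The closest earlier approximation results concern graphs. For max-cut in graphs with an excluded minor, Demaine, Hajiaghayi, and Kawarabayashi [6] gave an approximation scheme extending Baker's method [1]. Romero, Wrochna, and Živný [19] showed that a bounded number of Sherali–Adams levels suffices for these and more general graph classes. Mathieu and Sinclair [18] determined how fast that hierarchy converges for matchings.

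The max-cut results rest on removing a light set of edges so as to leave bounded tree-width. That approach does not suffice here, because for $t\ge5$ our class contains the graphic matroids of all expanders. For large $t$ it also contains both Fano matroids, so the decomposition in [12] does not apply. We do not use the structure theory announced by Geelen, Gerards, and Whittle [10]. The excluded minor enters only through the linear density bound of Geelen and Whittle [11].

The paper is organized as follows. Section 2 finds a basis in which almost every element is a short linear form. Section 3 arranges the resulting system into nested blocks with few connecting variables. Section 4 contains the main step, an approximate exchange theorem that takes the place of short augmenting paths. Section 5 derives the polyhedral results and Section 6 the algorithm.

Matroids are given by binary matrices. Subsets of a set $V$ are identified with vectors in $GF(2)^V$, so their sum is their symmetric difference. The weight of a discarded set of elements always means the sum of their values $|c_e|$. All accuracy parameters lie in $(0,1)$.

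## 2. BASES WITH SHORT EXPANSIONS

Consider a finite family of vectors over $GF(2)$, with repetitions allowed. To **contract** some members is to pass to the quotient by their span. A **minor** is obtained by contracting and deleting members. For a positive integer $\lambda$, call the family **sparse** if, in every minor, the number of distinct nonzero vectors is at most $\lambda$ times the rank.

Each $e\in E$ defines a linear form on the cycle space of $M$, with value 1 on the cycles containing $e$. These forms represent $M^*$. Geelen and Whittle [11] proved that a simple binary matroid without an $M(K_t)$ minor has at most $\lambda(t)$ times its rank many elements. Hence:

**(2.1)** *If $M$ has no $M(K_t)^*$ minor, then the forms $e\in E$ are a sparse family, with $\lambda$ depending only on $t$.*

We fix this $\lambda$ from now on. Davies, Hatzel, Knauer, McCarty, and Ueckerdt [5] observed that the density bound combines well with Haussler's packing lemma. The next proof uses the averaging argument behind that lemma. It also uses the following fact from [15]: if a set of $0/1$-vectors has VC-dimension at most $d$, then the subgraph of the cube that it induces has an orientation with all outdegrees at most $d$.

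**(2.2) LEMMA.** *For every $\varepsilon$ there is a $D=D(\lambda,\varepsilon)$ with the following property. Let $E$ be a sparse family with weights $w\ge0$. Then $E$ contains a basis such that the members that are not sums of at most $D$ basis vectors have weight at most $\varepsilon w(E)$. For fixed $\lambda$ and $\varepsilon$, it can be found in expected polynomial time.*

*Proof.* Assume $w(E)=1$. Given a basis $B$, let $|z|$ be the number of nonzero coordinates of a vector $z$. Given a bound $D$, put $E_0=\{e\mid |e|>D\}$ and $\beta=w(E_0)$. Suppose $\beta>\varepsilon$, and set

$$\eta=\varepsilon/(16\lambda D),\qquad D'=\lceil40\lambda/\eta\rceil.$$

We find a basis in which the members of length greater than $D'+1$ weigh at most $(1-1/(4\lambda))\beta$. Starting from any basis and $D=1$, a bounded number of such steps proves the lemma.

Put each member of $B$ into a set $J$ independently with probability $\eta$. Divide $E_0$ into **cells** according to the coordinates in $J$. Represent the cell on which these coordinates all vanish by the zero vector. In every other cell of positive weight, choose a representative with probability proportional to $w$. Members of weight zero can be ignored. Writing $e'$ for the representative of $e$, we claim that

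$$\mathbf E\sum_{e\in E_0}w_e|e+e'|\le5\lambda\beta/\eta.\tag{2.3}$$

The zero cell contributes $\sum_{e\in E_0} w_e|e|(1-\eta)^{|e|}\le\beta/\eta$.

For $i\in B$, divide $E_0$ according to the coordinates in $J\setminus\{i\}$. In each part compare the weights of the members with $i$th coordinate 0 and 1. Let $m_i$ be the sum, over all parts, of the smaller weight. Given $J$, a coordinate $i\notin J$ contributes at most $2m_i$ in expectation from the nonzero cells, while a coordinate in $J$ contributes nothing. Since $m_i$ is independent of the event $i\in J$,

$$\mathbf E\sum_{i\notin J}m_i\le\eta^{-1}\,\mathbf E\sum_{i\in J}m_i.$$

View the cells as vertices of the cube $GF(2)^J$. Then $\sum_{i\in J}m_i$ is the sum, over adjacent pairs of cells, of the smaller cell weight. If $d$ coordinates are shattered, contracting the other basis vectors gives $2^d-1\le\lambda d$, so $d\le2\lambda$. Charging each edge to its tail in the orientation above gives $\sum_{i\in J}m_i\le2\lambda\beta$. This proves (2.3).

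Call $e\in E_0$ **near** if $|e+e'|\le D'$. By Markov's inequality, the following both hold with probability at least $1/2$:

- the near members weigh at least $\beta/2$;
- the members of $E\setminus E_0$ with a nonzero coordinate in $J$ weigh at most $4\eta D\le\beta/(4\lambda)$.

Repeat the random choice until they do.

By sparsity and Edmonds' partition theorem [8], the nonzero cells can be partitioned into $\lambda$ independent subsets of $GF(2)^J$. One of these subsets, together with the zero cell, contains near members of weight at least $\beta/(2\lambda)$. Add its representatives to $B\setminus J$ and extend to a basis. Those near members now have length at most $D'+1$. Members of $E\setminus E_0$ that avoid $J$ keep their expansions. The weight of the long members has thus dropped by at least $\beta/(4\lambda)$. ∎

A **system** consists of a set $V$ of **variables** and a family of subsets of $V$, called **forms**, such that the forms and the unit vectors together are sparse. Its **incidence graph** joins each form to its variables. An **assignment** is a vector $y\in GF(2)^V$. We write $e(y)\in\{0,1\}$ for the parity of $y$ on the form $e$. If the forms have weights $c_e$, the **value** of $y$ is $\sum_ec_e\,e(y)$.

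Apply Lemma (2.2) to (2.1) with $w_e=|c_e|$, and take the basis as the set of variables. Assignments then correspond bijectively to cycles of $M$. Discard the long forms, the zero forms, and the forms of weight zero. Ignore variables that occur in no remaining form. Define the **load** of a variable by $d(v)=\sum_{e\ni v}|c_e|$. Then

$$d(V)\le D\|c\|.\tag{2.4}$$

Loads are not updated when further forms are discarded.

## 3. LEVELS AND BLOCKS

From now on forms have at most $D$ variables, unless stated otherwise, and $a=2\lambda D$.

Let $U\subseteq V$. A **cluster** off $U$ is a set of nodes of the incidence graph that avoids $U$ and induces a connected subgraph. Its **traces** are the sets $e\cap U$, for the forms $e$ in it. Two clusters are **apart** if they are disjoint and no edge joins them.

**(3.1) LEMMA.** *Consider a collection of clusters off $U$ that are pairwise apart.*

(a) *At most $\lambda|U|$ of them have traces spanning a space of dimension at least $2\lambda$. This holds without any bound on the sizes of forms.*

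(b) *At most $\lambda|U|$ of them have more than $a$ neighbors in $U$.*

(c) *If each has at most $a$ neighbors in $U$, then at most $\lambda a^2|U|/2$ pairs in $U$ are adjacent to a common cluster.*

*Proof.* Contract all variables outside $U$ and the clusters. A **label** of a cluster is the sum of the traces along an induced path $e_0,v_1,e_1,\dots,v_l,e_l$ in it, where $l\ge0$ and the $e_i$ are forms.

For such a path, contract $e_1,\dots,e_l$ and the variables outside $U$ that occur in $e_0+\dots+e_l$. This makes $e_0$ equal to the label. Among the forms of the path, $v_i$ occurs only in $e_{i-1}$ and $e_i$, and it is not contracted. Looking at $v_1,v_2,\dots$ in turn shows that the contracted vectors are independent modulo the span of $U$. We may do this for one path in each cluster simultaneously, and the span of $U$ still embeds in the quotient. Hence any choice of at most one label per cluster is a sparse family.

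Go through the clusters in order. Let each pick a nonzero label not picked before, if it has one. The set $\Pi$ of picked labels is sparse, so at most $\lambda|U|$ clusters pick. All nonzero labels of the other clusters lie in $\Pi$.

(a) Order the forms of a cluster so that each after the first shares a variable of the cluster with an earlier one. Let $W_i$ be the span of the first $i$ traces, and suppose $W_i\ne W_{i-1}$. Consider the connected graph on the first $i$ forms and their variables in the cluster. Take a breadth-first search tree rooted at the $i$th form. Its paths from the root to forms, including the trivial path, are induced. Their labels lie in $W_i\setminus W_{i-1}$ and span $W_i$. So $W_i\setminus W_{i-1}$ contains at least $\dim W_i$ labels.

If the dimension reaches $2\lambda$, we obtain $1+2+\dots+2\lambda>2\lambda^2$ nonzero labels in a space of dimension $2\lambda$. They cannot all lie in $\Pi$, so the cluster picked a label.

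(b) A basis chosen from the traces covers all neighbors of the cluster in $U$. Each trace has at most $D$ elements, so (a) applies.

(c) Suppose a cluster is adjacent to $u$ and $u'$. A shortest path in it from a form containing $u$ to a form containing $u'$ has a label containing both. Thus $u$ and $u'$ are both adjacent to some cluster that picked a label. There are at most $\lambda|U|\binom a2$ such pairs. ∎

**(3.2) LEMMA.** *For every $\delta$ there is a $\Lambda=\Lambda(\lambda,D,\delta)$ with the following property. One can discard forms of weight at most $\delta d(V)$, remove some variables that then occur in no form, and partition the other variables into **levels** $V_1,V_2,\dots$ so that:*

(i) *loads within a level differ by a factor at most $\Lambda$, and lower levels have smaller loads;*

(ii) *for every $j\ge0$, each component of the subgraph induced by the forms and $V_1\cup\dots\cup V_j$ has at most $a$ neighbors in higher levels.*

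*For fixed parameters this takes expected polynomial time.*

*Proof.* We use large integers $p,r,R$, chosen at the end. Give $v$ the scale $\lfloor\log_Rd(v)\rfloor$. Choose a residue class of scales modulo $p$ with least total load. Remove its variables and discard all forms containing them, at a cost of at most $d(V)/p$.

The nonempty groups of variables between consecutive removed scales are the levels. Then (i) holds with $\Lambda=R^p$. Let $b_j$ be the largest load in $V_j$, and let $U_j$ be the union of the higher levels. A variable in $V_i$, $i>j$, has load at least $R^{i-j}b_j$. Therefore

$$\sum_jb_j|U_j|\le2d(V)/R.\tag{3.3}$$

Call the components in (ii) **$j$-blocks**. The 0-blocks are single forms and satisfy (ii). Discarding forms preserves (ii), so we can treat $j=1,2,\dots$ in turn.

Form a bipartite graph $H$ on $V_j$ and the $(j-1)$-blocks, omitting isolated nodes. Join $v$ to each block adjacent to it. Give this edge the total weight of the forms of the block that contain $v$. The total edge weight $\omega$ is at most $d(V_j)$, and we may assume it is positive. Every node has weighted degree at most $ab_j$.

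For a node $q$, define random connected sets as follows. Put $T_0(q)=\{q\}$. To obtain $T_{i+1}(q)$, choose a neighbor $q'$ with probability proportional to edge weight, and take the union of independent copies of $T_i(q)$ and $T_i(q')$. Write $T_i$ when $q$ itself is chosen proportionally to weighted degree. Then $T_i$ is the union of $2^i$ random nodes, each with this same distribution.

For a set $T$ of nodes, let $N(T)$ be the set of variables in $U_j$ adjacent to blocks in $T$. Call $T$ **bad** if it is connected, $|T|\le2^r$, and $|N(T)|>a$.

Take a maximal family of disjoint bad sets, with $n$ members. At most $a2^rn$ edges of $H$ join its members. By Turán's theorem, at least $n/(1+a2^{r+1})$ members are pairwise nonadjacent. These give clusters off $U_j$ that are pairwise apart. Lemma (3.1)(b) yields $n\le\lambda(1+a2^{r+1})|U_j|$. Every bad set meets the at most $2^rn$ nodes of the family. Hence, for $i\le r$,

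$$\Pr(|N(T_i)|>a)\le 2^r\cdot2^rn\cdot\frac{ab_j}{2\omega}\le\frac{K\,b_j|U_j|}{\omega},\tag{3.4}$$

where $K$ depends only on $\lambda,a,r$.

Choose $i$ uniformly from $\{0,\dots,r-1\}$. Give each node $q$, independently, the **mark** $N(T_i(q))$. Cut an edge of $H$ unless its ends have the same mark and that mark has at most $a$ elements. To cut an edge means to discard the forms counted in its weight.

The mark of a block contains all its neighbors in $U_j$. A resulting $j$-block is a single variable, or lies in an old block, or lies in a union of nodes connected by uncut edges. In each case it satisfies (ii).

To bound the cost, put $\ell_i=\mathbf E\min\{|N(T_i)|,a+1\}$. Choose an edge proportionally to its weight and orient it at random. Given $i$, the mark of its first end is distributed as $N(T_i)$, and the union of the two marks as $N(T_{i+1})$. With probability at most $\ell_{i+1}-\ell_i$, the union has at most $a$ elements and strictly contains the first mark. The same holds for the second mark. These differences sum over $i$ to at most $a+1$. By (3.4), the expected weight cut is at most

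$$2(a+1)d(V_j)/r+Kb_j|U_j|.$$

By (3.3), the total expected cost is at most $\big(1/p+2(a+1)/r+2K/R\big)d(V)$. Choose $p$ and $r$, and then $R$, to make this at most $\delta d(V)/2$. A trial then succeeds with probability at least $1/2$. ∎

A **block** is a $j$-block for some $j$. For a block $\Gamma$, let $\partial\Gamma$ be its set of neighbors outside $\Gamma$, so that $|\partial\Gamma|\le a$. If $\Gamma$ contains variables, its **top** consists of those of highest level. Its **children** are the components left when the top is removed. The children are again blocks, and the tops partition the variables.

For an assignment $\sigma$ to $\partial\Gamma$, let $f_\Gamma(\sigma)$ be the largest total value of the forms in $\Gamma$, over all assignments to the variables in $\Gamma$. These tables play the part of the four optimum values attached to a $Y$-sum in [12, Theorem (6.4)].

## 4. AN EXCHANGE THEOREM

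Call a graph on $n$ vertices **$\kappa$-expanding** if every set $A$ of at most $n/2$ vertices is left by at least $\kappa|A|^{2/3}$ edges. Such sublinear expansion is in the spirit of Komlós and Szemerédi [17]. The first lemma follows the standard route from an isoperimetric to a Sobolev inequality; see Varopoulos [23].

**(4.1) LEMMA.** *Let $A$ be a nonempty vertex set in a $\kappa$-expanding graph with degrees at most $\Delta$, where $\kappa\le1\le\Delta$. There is a random path that starts in $A$, ends at a uniformly distributed vertex, and satisfies*

$$\sum_u\Pr(u\text{ lies on the path})^2\le66\Delta^2\kappa^{-2}|A|^{-1/3}.$$

*Proof.* The graph is connected. Take the electrical flow, with unit resistances, that has supply $1/|A|$ at each vertex of $A$ and demand $1/n$ at every vertex. Let $\psi$ be its potential, normalized to have median zero. Its energy

$$\mathcal E=\sum_{uv}(\psi(u)-\psi(v))^2$$

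equals the average of $\psi$ on $A$ minus its average on all vertices.

Let $g$ be the positive or negative part of $\psi$. Its support has at most $n/2$ vertices. Minkowski's inequality and expansion give

$$\kappa\|g\|_6^4\le\kappa\int_0^\infty|\{g^4>s\}|^{2/3}\,ds\le\sum_{uv}|g(u)^4-g(v)^4|.$$

The last sum is at most $2\sum_{uv}|g(u)-g(v)|(g(u)^3+g(v)^3)$. By Cauchy–Schwarz this is at most $(8\Delta\mathcal E)^{1/2}\|g\|_6^3$. Thus $\|g\|_6\le(8\Delta\mathcal E)^{1/2}/\kappa$. Hölder's inequality now gives

$$\mathcal E\le2|A|^{-1/6}(8\Delta\mathcal E)^{1/2}/\kappa,\qquad\text{so}\qquad\mathcal E\le32\Delta\kappa^{-2}|A|^{-1/3}.$$

The flow is acyclic. It therefore decomposes into a probability distribution on paths, possibly trivial, from supplies to demands. The probability of visiting $u$ is its supply plus its inflow. The sum of the squares is at most $2/|A|+2\Delta\mathcal E$. ∎

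Fix a block $\Gamma$ with top $X$, and an assignment $\sigma$ to $\partial\Gamma$. Let $b$ be the largest load in $X$. For $x\in GF(2)^X$ and a child $\Theta$, write $f_\Theta(x)$ for the table entry determined by $x$ and $\sigma$. Put

$$\Phi(x)=\sum_{\Theta\text{ a child}}f_\Theta(x),\qquad\text{so that}\qquad\max_x\Phi(x)=f_\Gamma(\sigma).$$

Let $d_\Theta(v)$ be the sum of $|c_e|$ over the forms of $\Theta$ containing $v$. For $Z\subseteq X$ and $v\in X$ we have

$$|f_\Theta(x+Z)-f_\Theta(x)|\le\sum_{u\in Z}d_\Theta(u),\qquad\sum_\Theta d_\Theta(v)\le b.\tag{4.2}$$

Let $G$ be the graph on $X$ in which two variables are joined if some child is adjacent to both.

**(4.3) THEOREM.** *For every $\varphi$ there are integers $\Delta$ and $\rho$, depending only on $\lambda,D,\varphi$, with the following property. There is a set $X_0\subseteq X$ with $|X_0|\le\varphi|X|$ that contains all vertices of degree greater than $\Delta$ in $G$. Whenever $x,y\in GF(2)^X$ agree on $X_0$ and differ at $v$, there is a set $Z$ such that*

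- *$v\in Z\subseteq\{u\mid x_u\ne y_u\}$;*
- *every vertex of $Z$ is within distance $\rho$ of $v$ in $G-X_0$;*
- *the following inequality holds:*

$$\Phi(x+Z)+\Phi(y+Z)\ge\Phi(x)+\Phi(y)-\varphi b|Z|.\tag{4.4}$$

*Proof.* **Step 1. The set $X_0$.** By Lemma (3.1)(c), $G$ has at most $\lambda a^2|X|/2$ edges. Put $\Delta=\lceil2\lambda a^2/\varphi\rceil$ and remove the vertices of degree greater than $\Delta$. There are at most $\varphi|X|/2$ of them.

Put $\kappa=\varphi/10$. While some component is not $\kappa$-expanding, take a violating set $A$ and remove its neighbors outside $A$. Charge $\kappa|A|^{-1/3}$ to each vertex of $A$. The successive sets for which a given vertex is charged at least halve in size. Its total charge is therefore less than $5\kappa$.

Let $X_0$ consist of all removed vertices. Then $|X_0|\le\varphi|X|$, and every component of $G-X_0$ is $\kappa$-expanding.

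**Step 2. A neighborhood of $v$.** Step 4 will provide a constant $s$ depending only on $\lambda,\Delta,\kappa$. Set

$$r=\lceil2s(\Delta+1)/\varphi\rceil,\qquad n_0=(\Delta^{r+2}/\kappa)^{3/2},\qquad\rho=\lceil3n_0\rceil.$$

Let $G'$ be the component of $G-X_0$ containing $v$, and let $n$ be its order. Let $S$ be the set of its vertices where $x$ and $y$ differ. We shall choose $Z\subseteq S$, so only children adjacent to $G'$ matter. All their neighbors lie in $G'$, $X_0$, or $\partial\Gamma$.

If $n\le3n_0$, take $Z=S$. This interchanges $x$ and $y$ on the neighbors of every such child, so (4.4) holds.

Assume $n>3n_0$. Consider the vertex sets of $G'$ of size at most $2n/3$ that contain the ball of radius $r$ about $v$. Choose one, $Y$, that is left by the fewest edges. The ball itself is a candidate and is left by at most $\Delta^{r+2}$ edges. Expansion gives $\min\{|Y|,n-|Y|\}\le n_0$, and hence $|Y|\le n_0$.

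The graph $O=G'-Y$ is $\kappa/2$-expanding. Indeed, if $A$ contains at most half its vertices, then $Y\cup A$ is also a candidate. So at least as many edges join $A$ to $O-A$ as to $Y$.

**Step 3. The set $Z$.** Call a child **outer** if it is adjacent to $O$. Call it **inner** if it is adjacent to $Y$ but not to $O$.

Extend both $x$ and $y$ optimally to the variables of the inner children. Let $\hat S$ consist of $S\cap Y$ and the variables of inner children where the two extensions differ. Contract all variables except those in $\hat S$, in $O$, or in outer children. A form $e$ of an inner child becomes $e\cap\hat S$. Call it **even** if this set has even size, that is, if $e$ has the same value under both extensions.

For each inner child $\Theta$, choose a maximal set $I_\Theta$ of its even forms that is independent modulo the span of $S\cap Y$. Every other even form of $\Theta$ is congruent, modulo the span of $I_\Theta$, to a subset of $S\cap\partial\Theta$. Call these subsets **checks**. Each check has even size and is a clique of $G'$.

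Call a subset of $S\cap Y$ **closed** if it meets every check in an even number of elements. The closed sets form a vector space containing $S\cap Y$. Let $Z$ be an inclusionwise minimal closed set containing $v$. Its only closed subsets are $\emptyset$ and $Z$. Since checks are cliques, every component of $G'[Z]$ is closed. Thus $Z$ is connected, and it lies within distance $n_0$ of $v$.

By the independence of the sets $I_\Theta$, we can add variables of inner children to $Z$ to obtain a set $\hat Z\subseteq\hat S$ that meets every member of every $I_\Theta$ evenly. Since $Z$ is closed, $\hat Z$ meets all even forms evenly. Add $\hat Z$ to both extensions. Each even form keeps its value. Each other form of an inner child still takes the values 0 and 1 once each. Consequently

$$f_\Theta(x+Z)+f_\Theta(y+Z)\ge f_\Theta(x)+f_\Theta(y)\qquad\text{for every inner child }\Theta.$$

A **port** is a set of odd size of the form $e\cap Z$, where $e$ is a form of an outer child. Ports are counted as distinct sets. An outer child that gives no port has its table entry unchanged when $Z$ is added. If there are no ports, (4.4) follows.

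Otherwise $Z$ contains a neighbor of $O$. As $Z$ is connected and contains $v$, we have $|Z|\ge r$. In Step 4 we show that there are at most $s$ ports. Fix a vertex in each port. If a child gives that port, all its neighbors in $Z$ are equal or adjacent to the fixed vertex. So at most $s(\Delta+1)$ vertices of $Z$ are adjacent to children giving ports. By (4.2), these children cause a total loss of at most

$$2bs(\Delta+1)\le\varphi br\le\varphi b|Z|.$$

This gives (4.4).

**Step 4. There are at most $s$ ports.** Suppose there are $N>s$ ports. The lower bounds imposed on $s$ below depend only on $\lambda,\Delta,\kappa$.

Contract, in addition, the variables in $(S\cap Y)\setminus Z$ and all the sets $I_\Theta$. The variables in $Z$, in $O$, and in outer children remain independent. The checks, restricted to $Z$, are now members of the minor. Only $\emptyset$ and $Z$ are orthogonal to all of them, so they span the even subsets of $Z$. Choose a basis $T$ among them. Every port $p$ has a unique expression

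$$p=\{v\}+\sum_{g\in T}\alpha_g(p)\,g.$$

For $J\subseteq T$, put two ports in the same **$J$-class** if their coefficients $\alpha_g$ agree for all $g\in J$. For $u\in Z$, let $J_u=\{g\in T\mid u\in g\}$. Ports and members of $T$ are cliques of $G'$. Hence $u$ lies in at most $2^\Delta$ ports, and $|J_u|\le2^\Delta$.

**(4.5)** *For every set $\mathcal A$ of more than $2^{\Delta+1}$ ports, there is a $u\in Z$ such that no $J_u$-class contains more than half of $\mathcal A$.*

Suppose not. Every $g\in T$ lies in some $J_u$, so $\alpha_g$ has a strict majority value $\alpha_g^*$ on $\mathcal A$. The set $p^*=\{v\}+\sum_g\alpha_g^*g$ has odd size and therefore contains some $u$. A port in the majority $J_u$-class has $\alpha_g=\alpha_g^*$ for all $g\in J_u$. It thus agrees with $p^*$ in coordinate $u$. More than $2^\Delta$ ports then contain $u$, a contradiction. This proves (4.5).

Put $\tau=2^{-2\lambda-1}$, and require $\tau s\ge2^{\Delta+1}$. Start with $J=\emptyset$ and perform $2\lambda+1$ rounds. In each round, apply (4.5) to every $J$-class with more than $\tau N$ ports, and add the resulting sets $J_u$ to $J$. At the end every class has at most $\tau N$ ports, and

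$$|J|\le j_0:=2^\Delta(2\lambda+1)/\tau.$$

There are at most $2^{j_0}$ classes. Call a class **large** if it has at least $2^{-j_0-1}N$ ports. The large classes contain at least half the ports, so there are at least $2^{2\lambda}$ of them.

Now contract $T\setminus J$. The span of $Z$ becomes a space with basis $U=J\cup\{v\}$. Two ports have the same image exactly when they lie in the same class. We can therefore choose $2\lambda$ large classes with linearly independent images.

We have obtained a new system. Its variables are $U$, the vertices of $O$, and the variables of outer children. Its forms are those of the outer children. The trace of a form $e$ on $U$ is the image of $e\cap Z$. We shall contradict Lemma (3.1)(a) in this system.

For each port, choose an outer child that gives it, and a neighbor of that child in $O$. Call this neighbor the **anchor** of the port. A port is contained in the neighborhood of its anchor in $G'$, so a vertex anchors at most $2^\Delta$ ports. The anchor sets $A_1,\dots,A_{2\lambda}$ of the chosen classes thus have at least $2^{-j_0-1-\Delta}s$ vertices each.

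Apply Lemma (4.1) in $O$ to each $A_i$. Choose one uniformly random vertex, and draw each of the $2\lambda$ paths conditioned on ending there. Each path keeps its distribution. Their union $W$ is connected and meets every $A_i$. With $\pi(u)=\Pr(u\in W)$, we obtain

$$\sum_u\pi(u)^2\le Ks^{-1/3},$$

where $K$ depends only on $\lambda,\Delta,\kappa$.

Two independent copies of $W$ intersect or are adjacent with probability at most $(\Delta+1)\sum_u\pi(u)^2$. For sufficiently large $s$, there are therefore $\lambda(j_0+1)+1$ copies that are pairwise disjoint and nonadjacent. Add to each copy all outer children adjacent to it. By the definition of $G$, this gives clusters off $U$ that are pairwise apart. Each has $2\lambda$ independent traces. Since $|U|\le j_0+1$, this contradicts Lemma (3.1)(a). ∎

## 5. THE POLYTOPES $L_k(\cdot)$ AND $P(\cdot)$

Call a function of the assignment **$k$-positive** if it is a sum of nonnegative functions that each depend on at most $k$ variables. Such functions certify valid inequalities for $L_k(M)$. We obtain them by applying Theorem (4.3) in a bounded number of parallel rounds, much as in the local partitioning algorithms of [13].

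**(5.1) LEMMA.** *For every $\varphi$ there is a $k=k(\lambda,D,\varphi)$ such that, for each block $\Gamma$ with top $X$, the function*

$$f_\Gamma+2\varphi b|X|-\sum_{\Theta\text{ a child}}f_\Theta$$

*is $k$-positive. Here $b$ is the largest load in $X$.*

*Proof.* It suffices to treat a fixed assignment $\sigma$ to $\partial\Gamma$. Multiplying by the indicator of $\sigma$ and summing over $\sigma$ increases $k$ by at most $a$.

Fix a maximizer $x$ of $\Phi$, and take $X_0,\Delta,\rho$ from Theorem (4.3). For $y\in GF(2)^X$, let $y^\circ$ agree with $x$ on $X_0$ and with $y$ elsewhere. By (4.2), each function

$$f_\Theta(y^\circ)+\sum_{u\in X_0}d_\Theta(u)-f_\Theta(y)$$

is nonnegative and depends on at most $a$ variables. Hence $\Phi(y^\circ)+\varphi b|X|-\Phi(y)$ is $a$-positive. It remains to treat $\Phi(x)+\varphi b|X|-\Phi(y^\circ)$.

Color $G-X_0$ so that distinct vertices within distance $2\rho+2$ get different colors. The number of colors can be bounded in terms of $\Delta$ and $\rho$. Fix an ordering of the subsets of $X$.

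Start with $z=y^\circ$ and visit the vertices color by color. If $z_v=x_v$ when $v$ is visited, put $Z_v=\emptyset$. Otherwise let $Z_v$ be the first set that satisfies Theorem (4.3) for $x,z,v$. Define

$$g_v=\Phi(z+Z_v)-\Phi(z)+\varphi b|Z_v|,$$

and replace $z$ by $z+Z_v$. By (4.4) and the choice of $x$, we have $g_v\ge\Phi(x)-\Phi(x+Z_v)\ge0$.

Only children adjacent to a candidate set affect (4.4). Thus $Z_v$ and $g_v$ depend only on the current values of $z$ within distance $\rho+1$ of $v$ in $G-X_0$. Steps of the same color do not affect one another. By induction on the colors, $g_v$ depends only on the coordinates of $y$ within a bounded distance of $v$. Since degrees are at most $\Delta$, it depends on boundedly many coordinates.

The sets $Z_v$ partition the set where $x$ and $y^\circ$ differ, and the process ends at $z=x$. Therefore

$$\Phi(x)+\varphi b|X|-\Phi(y^\circ)=\sum_vg_v+\varphi b\,\big|\{u\in X\mid y_u^\circ=x_u\}\big|.$$

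The right-hand side is $k$-positive for a bounded $k$. ∎

*Proof of Theorem (1.3)(a).* Fix $c$. Apply Lemma (2.2) with accuracy $\varepsilon/8$, and then Lemma (3.2) with $\delta=\varepsilon/(8D)$. By (2.4), the discarded weight is at most $\varepsilon\|c\|/4$, apart from zero forms. Those are the coloops of $M$, whose coordinates vanish on $L_k(M)$.

Let $\operatorname{val}$ and $\operatorname{opt}'$ be the value function and the optimum of the remaining system. Put $\varphi=\varepsilon/(4\Lambda D)$, and take $k\ge D+1$ large enough for Lemma (5.1). This $k$ depends only on $t$ and $\varepsilon$.

Sum the functions of Lemma (5.1) over all blocks that contain variables. The tables cancel, except those of maximal blocks and single forms. These sum to $\operatorname{opt}'$ and $\operatorname{val}$, respectively. Also $b|X|\le\Lambda d(X)$, and the tops are disjoint. Hence

$$\operatorname{opt}'+\varepsilon\|c\|/2-\operatorname{val}\quad\text{is $k$-positive.}\tag{5.2}$$

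Let $x\in L_k(M)$, with distributions $\mu_F$. Recall that $V\subseteq E$. Define a linear functional $\tilde{\mathbf E}$ on multilinear polynomials of degree at most $k$ by

$$\tilde{\mathbf E}\prod_{v\in F}y_v=\mu_F(F).$$

By consistency, $\tilde{\mathbf E}$ is the expectation under $\mu_F$ on every function of the variables in $F$. So it is nonnegative on $k$-positive functions.

For a remaining form $e$, consider the distribution on the element $e$ together with its at most $D$ variables. It is supported on restrictions of cycles, so $\tilde{\mathbf E}\,e(y)=x_e$. Applying $\tilde{\mathbf E}$ to (5.2) gives

$$c^Tx\le\tilde{\mathbf E}\operatorname{val}+\tfrac14\varepsilon\|c\|\le\operatorname{opt}'+\tfrac34\varepsilon\|c\|\le\operatorname{opt}(M,c)+\varepsilon\|c\|.$$

This is (1.2). ∎

*Proof of Theorem (1.4).* Every cographic matroid is a minor of some $M(K_t)^*$. So (i) implies (ii) by Theorem (1.3)(a). Condition (ii) implies (iii) by the size of the linear program. It implies (iv) by solving that program.

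Suppose (i) fails. Then $\mathcal M$ contains every $M(K_n)^*$, whose cycle polytope is the cut polytope of $K_n$. Chan, Lee, Raghavendra, and Steurer [4] proved that no linear relaxation of polynomial size approximates max-cut within a constant factor less than 2. Condition (iii) with $\varepsilon=1/4$ would give the factor $3/2$, so (iii) fails. Håstad [14] proved that approximating max-cut within any factor less than $17/16$ is $\mathcal{NP}$-hard. So (iv) fails unless $\mathcal P=\mathcal{NP}$. ∎

## 6. OPTIMIZATION OVER $P(\cdot)$

To find a good cycle we compute the tables $f_\Gamma$ approximately, working upward from the forms. Errors grow by a constant factor from child to parent, so we first bound the depth of nesting. A single form has **height** 0. The height of any other block is one more than the largest height of a child, or 1 if it has no child. The proof below is a layering argument of the kind used by Dvořák and Sereni [7] for graphs of bounded tree-width.

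**(6.1) LEMMA.** *After Lemma (3.2), one can discard further forms of weight at most $\delta d(V)$, in polynomial time, so that all blocks have height at most $p^a$, where $p=\lceil a/\delta\rceil$.*

*Proof.* Form a digraph on the blocks that contain variables. Draw an arc $\Gamma\to\Gamma'$ if $\partial\Gamma$ meets the top of $\Gamma'$. This digraph is acyclic and has outdegrees at most $a$.

Any two out-neighbors of $\Gamma$ are adjacent. Indeed, both contain $\Gamma$, so they are nested. The smaller one contains $\Gamma$ and hence has a neighbor in the top of the larger.

Weight each node by the load of its top. We show by induction on $a$ that, in any digraph with these properties, one can remove at most an $a/p$ fraction of the weight so that every directed path has at most $p^a$ nodes. The case $a=0$ is trivial.

Let $\ell(u)$ be the length of a shortest directed path from $u$ to a sink. For an arc $u\to w$ we claim that

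$$\ell(u)-1\le\ell(w)\le\ell(u).$$

The first inequality is clear. For the second, use induction on $\ell(u)$, and choose $u\to u'$ with $\ell(u')=\ell(u)-1$. If $w=u'$ or $w\to u'$, we are done. Otherwise $u'\to w$, and induction gives $\ell(w)\le\ell(u')$.

Remove a lightest residue class of $\ell$ modulo $p$. Every remaining path meets fewer than $p$ layers of $\ell$. Within a layer the outdegrees are at most $a-1$. Applying induction to each layer proves the assertion.

Remove the variables in the tops of the removed nodes, and discard all forms containing them. This costs at most $\delta d(V)$. Consider a chain of new blocks with variables, each a child of the next. Each child is adjacent to its parent's top. The old blocks whose tops contain these new tops therefore form a directed path of surviving nodes. The height bound follows. ∎

*Proof of Theorem (1.3)(b).* Apply Lemma (2.2) with accuracy $\varepsilon/8$, and Lemmas (3.2) and (6.1) with $\delta=\varepsilon/(8D)$. The discarded nonzero forms weigh at most $3\varepsilon\|c\|/8$. It therefore suffices to optimize the remaining system within $\varepsilon\|c\|/4$.

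Let $h_0$ be the bound on heights. Define

$$\eta_0=0,\qquad\eta_h=3\varphi\Lambda+(a+1)\eta_{h-1},$$

and choose $\varphi$ so that $\eta_{h_0}\le\varepsilon/(4D)$. Take $\Delta$ and $\rho$ from Theorem (4.3). Write $d(\Gamma)$ for the total load of the variables in $\Gamma$.

For every block $\Gamma$ of height $h$, and each of the at most $2^a$ assignments $\sigma$ to $\partial\Gamma$, we compute an assignment inside $\Gamma$ whose value $\tilde f_\Gamma(\sigma)$ satisfies

$$\tilde f_\Gamma(\sigma)\ge f_\Gamma(\sigma)-\eta_h\,d(\Gamma).\tag{6.2}$$

By (2.4), applying this to the maximal blocks proves the theorem.

Single forms are evaluated exactly. For another block, use the notation of Section 4 and put $\tilde\Phi=\sum_\Theta\tilde f_\Theta$. Delete from $G$ the vertices of degree greater than $\Delta$. A **move** is a subset of a ball of radius $\rho$ in the resulting graph. Start with any $x\in GF(2)^X$. While some move $Z$ increases $\tilde\Phi$ by more than $\varphi b$, replace $x$ by $x+Z$. Finally, complete $x$ by the stored assignments of the children.

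The number of moves is at most a constant times $|X|$. All loads in $\Gamma$ are at most $b$, so $|\tilde\Phi|\le b|V|$. Hence there are at most $2|V|/\varphi$ improvements.

We verify (6.2) for the final $x$. The set $X_0$ of Theorem (4.3) is needed only in this analysis. Take a maximizer of $\Phi$ and change it to agree with $x$ on $X_0$. By (4.2), the resulting $y$ satisfies $\Phi(y)\ge f_\Gamma(\sigma)-\varphi b|X|$.

Apply Theorem (4.3) repeatedly, keeping $x$ fixed and adding each set obtained to the other assignment. This partitions the set where $x$ and $y$ differ into moves $Z_1,\dots,Z_l$. Summing (4.4) gives

$$\Phi(y)-\Phi(x)\le\sum_{i=1}^l\big(\Phi(x+Z_i)-\Phi(x)\big)+\varphi b|X|.$$

The stopping rule and (6.2) for the children give

$$\Phi(x+Z_i)-\Phi(x)\le\varphi b+\eta_{h-1}\sum_{\Theta\text{ adjacent to }Z_i}d(\Theta).$$

We have $l\le|X|$, and each child is adjacent to at most $a$ of the disjoint sets $Z_i$. Also $\tilde\Phi(x)\ge\Phi(x)-\eta_{h-1}d(\Gamma)$. Altogether,

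$$f_\Gamma(\sigma)-\tilde\Phi(x)\le3\varphi b|X|+(a+1)\eta_{h-1}d(\Gamma)\le\eta_hd(\Gamma).$$

This proves (6.2).

Randomness is used only in Lemmas (2.2) and (3.2). There each trial can be checked and succeeds with probability at least $1/2$. Throughout, $t$ and $\varepsilon$ affect the running time only by a multiplicative constant. ∎

## 7. CONCLUSIONS AND EXTENSIONS

Among minor-closed classes of binary matroids, the class of all cographic matroids is the only obstruction to arbitrarily accurate linear relaxations of polynomial size. The matroids $F_7^*$ and $R_{10}$, which appear in the exact theorem of [3, 12], play no part in the approximate one.

Since $c$ may have entries of both signs, Theorem (1.3) also covers inhomogeneous problems. Consider equations over $GF(2)$ with nonnegative weights, whose left-hand sides are nonzero and represent a matroid without an $M(K_t)$ minor. The satisfied weight equals a constant plus the weight of a cycle in the dual matroid, with signs determined by the right-hand sides. Its maximum is at least half the total weight. We thus obtain an approximation scheme, running in expected polynomial time, with no restriction on the number of variables per equation. Likewise, suppose a code of length $m$ is the cycle space of a binary matroid without an $M(K_t)^*$ minor. Then a nearest codeword can be found up to an additive error of $\varepsilon m$.

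The constants in our proof are very large, and we have not tried to reduce them. The optimum value is approximated deterministically, but our construction of the cycle uses randomness. We also leave open the best approximation ratio for proper minor-closed classes that contain all cographic matroids. It is natural to ask whether that ratio is always the same as for max-cut.
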